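# On the modes of the waiting time for the *r*-th success run of length *k* in locally independent trials

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In independent trials with success probability $p$, the modes of the waiting time for the $r$-th non-overlapping success run of length $k$ are known exactly for $p=1/2$. For every $p$ they are at most $k+(r-1)\mu$, where $\mu$ is the mean waiting time for one run. It is shown how far these results extend to stationary trials in which only every $L$ consecutive trials are assumed independent. For $r\ge2$, $k+1\le L\le p^{-k}$ and $p$ bounded away from 1, the largest possible mode is $r(r-1)\mu[\log_2(\mu/L)+O(1)]$, uniformly in all the parameters. For fixed $k$ and $p$ and $r\to\infty$, the least $L$ which forces the modes to be those of independent trials is $r\mu+(1+o(1))\sigma\sqrt{(r\ln r)/2}$, where $\sigma^2$ is the variance of the waiting time for one run. In both cases the lower bound comes from Markov chains of finite order with positive transition probabilities.

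## 1. Introduction and summary

The modes of the discrete distributions of order $k$ are hard to locate. For the Poisson case see Georghiou, Philippou and Saghafi (2013) and Mane (2023). For the negative binomial case see Shao and Fu (2016) and Georghiou, Philippou and Psillakis (2017). The arguments of the last paper rest on a recurrence which requires independent trials. This note asks how much of that independence its conclusions need.

Let $(\xi_n)_{n\in\mathbb Z}$ be a sequence of successes (1) and failures (0), and let $k,r$ be positive integers. A *run* is a string of $k$ consecutive successes. For an interval $I$, let $N(I)$ be the largest number of disjoint runs in $I$, and put

$$N_n=N([1,n]),\qquad T_r=\inf\{n:N_n=r\}.$$

Let $0<p<1$ and $q=1-p$, and let $\beta$ be the law of independent trials with success probability $p$. Under $\beta$, $T_r$ has the negative binomial distribution of order $k$, type I. It is a sum of $r$ independent copies of $T_1$, whose mean and variance are [4, Chapter XIII]

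$$\mu=\frac{1-p^k}{qp^k}=\sum_{j=1}^kp^{-j},\qquad \sigma^2=\frac{1-(2k+1)qp^k-p^{2k+1}}{q^2p^{2k}}.$$

In this notation, Georghiou, Philippou and Psillakis (2017) proved that every mode $m$ of $T_r$ under $\beta$ satisfies

(1.1) $\quad m\le k+(r-1)\mu$,

and that

(1.2) $\quad m=k+(r-1)(2^{k+1}-2)-1$, for $p=1/2$, $k,r\ge2$, $(k,r)\ne(2,2)$

[see their Theorems 2.1 and 2.3].

Denote by $\mathcal S_L=\mathcal S_L(p)$ the class of stationary laws under which any $L$ consecutive trials are independent with success probability $p$. These classes decrease to $\{\beta\}$ as $L\to\infty$. A *mode* under $P\in\mathcal S_L$ is an integer $n$ which maximizes $P(T_r=n)$. For $L\ge k$ modes exist, since $P(T_r<\infty)>0$ by Poincaré's recurrence theorem. Let $M_L=M_L(k,r,p)$ be the supremum of all modes under all laws in $\mathcal S_L$.

For $r=1$ and $L\ge k+1$ the only mode is $k$, because $P(T_1=k)=p^k$ and $P(T_1=n)\le qp^k$ for $n>k$. For $r\ge2$ the situation is different. We prove in Section 2 that

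(1.3) $\quad M_L=r(r-1)\mu\,[\log_2(\mu/L)+O(1)]$, for $r\ge2$, $k+1\le L\le p^{-k}$, $p\le p_0<1$,

where the $O(1)$ term is bounded in terms of $p_0$ alone. For example, let $p=1/2$, $k\to\infty$ and $k+1\le L=2^{o(k)}$. Then the mode can be asymptotically $rk$ times the value in (1.2), and no larger.

Next, let $L^*$ be the least $L$ such that every law in $\mathcal S_L$ has the same modes as $\beta$. We also prove that

(1.4) $\quad L^*=r\mu+(1+o(1))\,\sigma\sqrt{(r\ln r)/2}$, for fixed $k$ and $p$, as $r\to\infty$.

Above this threshold (1.1) and (1.2) hold throughout $\mathcal S_L$, and below it both fail for some member of $\mathcal S_L$.

Distributions of waiting times for runs in Markov dependent trials have been studied extensively; see Antzoulakos (1999) and Balakrishnan and Koutras (2002). We know of no earlier bounds of the kind (1.3) or (1.4). The closest general fact is that the probability function of the *first* hitting time of an event in a stationary process is non-increasing; see Kupsa and Lacroix (2005).

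The doubling step in our Lemma 2.1 is akin to the argument by which Sadov (2015) obtained the constant $\ln2$ for cyclic sums. We also use the standard Markov extension of a finite-dimensional marginal, as presented by Chazottes, Gambaudo, Hochman and Ugalde (2010), and the local limit theorem of Richter (1957).

Throughout, $s=r-1$.

## 2. Main results

The first two theorems give (1.3), and the third gives (1.4). By a *positive chain* we mean a stationary binary Markov chain of some finite order, all of whose transition probabilities are positive.

**Theorem 2.1:** *Let $r\ge2$ and $k+1\le L\le p^{-k}$. Under any law in $\mathcal S_L$, every mode $m$ of $T_r$ satisfies*

$$m\le r(r-1)\mu\,[\log_2(\mu/L)+25].\qquad\square$$

**Theorem 2.2:** *For each $p_0<1$ there is a constant $C$ with the following property. If $p\le p_0$, $r\ge2$ and $k+1\le L\le p^{-k}$, then $\mathcal S_L$ contains a positive chain under which every mode $m$ of $T_r$ satisfies*

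$$m\ge r(r-1)\mu\,[\log_2(\mu/L)-C].\qquad\square$$

For fair trials the two theorems yield the following counterpart of (1.2).

**Corollary 2.1:** *If $p=1/2$, $r\ge2$ and $k+1\le L\le2^k$, then*

$$M_L=r(r-1)2^{k+1}[k-\log_2L+O(1)],$$

*with an absolute implied constant.* □

For $k=1$, the largest mode in independent trials is $\lfloor(r-1)/p\rfloor+1$. In this case we can drop independence altogether.

**Corollary 2.2:** *Let $r\ge2$ and $p\le1/2$. Among all stationary binary sequences with success probability $p$, the largest possible mode of the time of the $r$-th success is*

$$r(r-1)p^{-1}[\log_2(1/p)+O(1)],$$

*with an absolute implied constant.* □

**Theorem 2.3:** *Fix $k\ge1$, $0<p<1$ and $x>0$. The following hold for all sufficiently large $r$.*

*(a) If $x>1/\sqrt2$ and $L\ge r\mu+x\sigma\sqrt{r\ln r}$, then $T_r$ has the same modes under every law in $\mathcal S_L$ as under $\beta$.*

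*(b) If $x<1/\sqrt2$ and $L\le r\mu+x\sigma\sqrt{r\ln r}$, then $\mathcal S_L$ contains a positive chain under which every mode of $T_r$ exceeds $r\mu$, and therefore violates (1.1).* □

For the upper bound we count runs in a way which does not depend on the time origin. In each maximal stretch of successes which follows a failure, *mark* the $k$-th, $2k$-th, … success. If all the trials are successes, mark a uniformly random residue class modulo $k$.

Under a stationary law a first failure exists with probability zero. The marks are therefore defined almost surely, and they are jointly stationary with the trials. Let $K(I)$ be the number of marks in $I$. Distinct marks are the ends of disjoint runs, so

(2.1) $\quad K([k,n])\le N_n$.

**Lemma 2.1:** Let $r\ge2$ and let $P$ be stationary. Suppose that $P(K([1,\ell])\ge1)\ge\ell\varphi$ for some integer $\ell\ge1$ and some $\varphi>0$. Put $n_1=\lceil r/\varphi\rceil$ and $J=\lceil\log_2(n_1/(s\ell))\rceil$. Then every mode $m>kr$ satisfies

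$$m\le k-1+n_1(1+sJ).$$

**Proof of Lemma 2.1:** Note that $n_1\ge r\ell$, so $J\ge1$. Put

$$H=P(T_r=m)>0,\qquad \Phi_j(n)=E\min\{K([1,n]),j\}.$$

By stationarity,

(2.2) $\quad\Phi_{i+j}(n+n')\ge\Phi_i(n)+\Phi_j(n')$,

(2.3) $\quad\Phi_j(n)-\Phi_j(n-1)=P\big(0\text{ is marked},\ K([1-n,0])\le j\big)$.

By (2.3), $\Phi_j$ is concave. Since $\Phi_j(0)=0$, the ratio $\Phi_j(n)/n$ is non-increasing.

From (2.1), $T_r\ge k$ and the maximality of $H$ we get

$$P(K([1,n])\ge r)\le P(T_r\le n+k-1)\le nH.$$

Hence $\Phi_{2s}(n)-\Phi_s(n)\le snH$. By (2.2), $2\Phi_s(n)\le\Phi_{2s}(2n)\le\Phi_s(2n)+2snH$, that is,

$$\frac{\Phi_s(2n)}{2n}\ge\frac{\Phi_s(n)}n-sH.$$

Also by (2.2), $\Phi_s(s\ell)\ge s\Phi_1(\ell)\ge s\ell\varphi$. Start at $n=s\ell$ and double $J$ times. Since $n_1\le2^Js\ell$, we obtain

(2.4) $\quad\Phi_s(n_1)\ge n_1(\varphi-sJH)\ge r-n_1sJH$.

Suppose now that $T_r=m$. Since $m>kr$, there is a failure in $[1,m]$. The number of successes between the last such failure and time $m$, inclusive, is a positive multiple of $k$. Thus $m$ is marked, and $K([k,m])\le r$ by (2.1). It follows from (2.3) that

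$$\Phi_r(n)-\Phi_r(n-1)\ge H\qquad(1\le n\le m-k+1).$$

If $m-k+1<n_1$ there is nothing to prove. Otherwise,

$$r\ge\Phi_r(m-k+1)\ge\Phi_s(n_1)+(m-k+1-n_1)H.$$

Inserting (2.4) and dividing by $H$ gives the result. □

**Proof of Theorem 2.1:** Let $\ell=\max\{k+1,L-k\}$, so that $L/2\le\ell\le L$. For $1\le t\le\ell$ let $A_t$ be the event that the word $01^k$ ends at time $t$. It has probability $\alpha=qp^k$, and it implies that $t$ is marked.

Let $1\le t<t'\le\ell$. If $t'-t\le k$, the events $A_t$ and $A_{t'}$ are disjoint. Otherwise they depend on disjoint sets of trials within a window of length $L$, and so they are independent. The second moment inequality gives

$$P(K([1,\ell])\ge1)\ge\frac{(\ell\alpha)^2}{\ell\alpha+(\ell\alpha)^2}=\frac{\ell}{\mu+1/q+\ell}.$$

Since $p^k\le1/(k+1)$, we have $1/q\le k/(1-p^k)\le k+1\le L$. So Lemma 2.1 applies with $\varphi=1/(\mu+2L)$.

Write $y=\mu/L\ge1$. Then $n_1\le r(\mu+3L)$ and $n_1/(s\ell)\le16y$, whence $J\le\log_2y+5$. Every mode $m>kr$ therefore satisfies

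$$m\le k+rs\mu(1+3/y)(\log_2y+6)\le rs\mu(\log_2y+25),$$

because $(\log_2y+6)/y\le6$ and $k\le\mu$. The bound is obvious if $m=kr$. □

The lower bound needs three lemmas. The first allows us to work with arbitrary stationary laws and pass to positive chains at the end.

**Lemma 2.2:** (a) Let $n\ge2$, and let $\rho$ be a strictly positive measure on $\{0,1\}^n$ whose marginals on the first $n-1$ and on the last $n-1$ coordinates agree. Then $\rho$ is a multiple of the $n$-dimensional marginal of a positive chain.

(b) Let $P\in\mathcal S_L$, and suppose that $P(T_r=n_0)>P(T_r=n)$ for all $n\le t$. Then $\mathcal S_L$ contains a positive chain under which all modes exceed $t$.

**Proof of Lemma 2.2:** Part (a) is standard [3, Section 3]. Take $\rho(\omega i)/(\rho(\omega0)+\rho(\omega1))$ as the probability that the word $\omega$ of length $n-1$ is followed by $i$. The common marginal is invariant for these transitions.

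For (b), choose $\delta>0$ so small that $(1-\delta)P+\delta\beta$ satisfies the same finitely many strict inequalities. Then apply (a) to its marginal of dimension $\max\{L,n_0,2\}$. □

We next describe a large family of laws in $\mathcal S_L$. Under $\beta$, the trials from time 1 onwards form a concatenation of independent *syllables* $1^g0$, where $g\ge0$ has probability $qp^g$. Call a syllable *short* if $g<k$ and *long* otherwise. Define two independent random words as follows.

- $V$ is a concatenation of $L$ independent syllables, each conditioned to be short.
- To form $W$, take a syllable conditioned to be long. Append independent syllables until $L$ consecutive short ones first appear, and then delete those last $L$.

Let $A=VW$. Write $v=|V|$ and $a=|A|$ for the lengths, and put

$$\kappa=\frac{1-p^k}{Lp^k}=\frac{q\mu}L,\qquad\Lambda=\kappa\,Ev=p^{-k}\sum_{j=1}^kjqp^{j-1}=\mu-k.$$

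For given values of $V$ and $W$, an *arrangement* is a finite shift-invariant measure on two-sided concatenations of copies of the two blocks $A$ and $V$, with the block boundaries recorded. Its *$A$-rate* is the measure of the event that an $A$-block starts at time 0. Its *$V$-rate* is defined in the same way.

**Lemma 2.3:** For each value of $(V,W)$, let $Q=Q_{V,W}$ be an arrangement with $A$-rate 1 and $V$-rate at most $\kappa$. Then there is $P\in\mathcal S_L$ such that

$$P(T_r=n)=\frac{E\,Q(T_r=n)}{Ea+\kappa Ev}\qquad\text{for all }n,$$

where $E$ averages over $(V,W)$.

**Proof of Lemma 2.3:** Let $F$ be a function on $\{0,1\}^L$. For a word $U$, let $F^\circ(U)$ be the sum of $F$ over the $|U|$ windows of length $L$ which start in one period of $\cdots UUU\cdots$. We first show that

(2.5) $\quad EF^\circ(A)+\kappa\,EF^\circ(V)=(Ea+\kappa Ev)\int F\,d\beta$.

Under $\beta$, the syllables from the first long one onwards read $W_1G_1W_2G_2\cdots$. Here $W_i$ is distributed as $W$, and $G_i$ consists of $L+D_i$ short syllables, where $D_i$ is geometric with mean $(1-p^k)/p^k=\kappa L$. The $W_i$, the $D_i$ and these short syllables are all independent.

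A window is contained in the syllable where it starts and the next $L-1$ syllables. Let $f$ be the expected sum of $F$ over the windows which start in the first of $L$ independent short syllables. Then $EF^\circ(V)=Lf$. The windows starting in the cycle $W_1G_1$ fall into three groups.

- Those starting in $W_1$ have the same expected sum as those starting in $W$ in $\cdots AAA\cdots$.
- Those starting in the first $D_1$ syllables of $G_1$ have expected sum $\kappa Lf=\kappa EF^\circ(V)$.
- Those starting in the last $L$ syllables of $G_1$ have the same expected sum as those starting in $V$ in $\cdots AAA\cdots$. Indeed, $A$ has more than $L$ syllables, so no window meets two copies of the same syllable of $A$.

Thus the left side of (2.5) is the expected sum of $F$ over a cycle, while $Ea+\kappa Ev$ is the expected length of a cycle. The sums over successive cycles are stationary and 1-dependent. By the strong law of large numbers, the ratio of the two expectations is the long-run average of $F$, which is $\int F\,d\beta$. This proves (2.5).

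Add to $Q$ a multiple of the invariant measure on $\cdots VVV\cdots$, so that its $V$-rate becomes exactly $\kappa$. This does not change $Q(T_r=n)$, since that sequence has no runs.

Both kinds of block begin with $V$, and $v\ge L$. So the windows starting in a block do not depend on which block follows it, and

$$\int F\,dQ=F^\circ(A)+\kappa F^\circ(V).$$

By (2.5), the measure $P=EQ/(Ea+\kappa Ev)$, with the block boundaries forgotten, is a probability law in $\mathcal S_L$. □

We shall use two kinds of arrangement. In the first, the $A$-blocks are evenly spaced; this produces a late peak. In the second they come in clusters of $s$, at many different scales; this uses up most of the $A$-blocks while keeping the probability function low.

Let $z$ be the largest number of disjoint runs in $W$. Let $\zeta\ge z$ be the number of positions in $W$ at which a run ends, overlaps being allowed.

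**Lemma 2.4:** Let $r\ge2$ and $L\ge k+1$, and fix $V$ and $W$. There are arrangements $R_d$ (for real $d\ge a$) and $B_I$ (for real $I\ge0$) with the following properties.

(a) $R_d$ has $A$-rate 1 and $V$-rate $(d-a)/v$. For every $n$,

$$\int_0^1R_{a+\theta v}(T_r=n)\,d\theta\le\frac{10\zeta^2a}{rv}.$$

(b) If $z=1$, then $R_d(T_r=n)\le1$ for all $n$. It equals 0 for $n\le sd-v$, and it equals 1 for $sd+2v\le n\le rd-v$.

(c) $B_I$ has $A$-rate $sI$ and $V$-rate at most $12s2^I$. If $z=1$, then $B_I(T_r=n)\le1$ for all $n$, and it equals 0 for $n>23s2^Iv$.

**Proof of Lemma 2.4:** (a) Let $\theta=(d-a)/v$, and let $U$ be uniform on $[0,1)$. Between the $i$-th and $(i+1)$-th copies of $A$ place

$$\lfloor(i+1)\theta+U\rfloor-\lfloor i\theta+U\rfloor$$

copies of $V$. These numbers form a stationary sequence with mean $\theta$. Sum over all choices of the time origin from the start of the 0-th $A$-block up to, but excluding, the start of the next one, and average over $U$. This gives an arrangement $R_d$ with the stated rates. Moreover,

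(2.6) $\quad$ the starts of two $A$-blocks whose indices differ by $i$ are at a distance in $(id-v,\ id+v)$.

If $T_r=n$, a run ends at $n$. Hence $R_d(T_r=n)\le\zeta$.

Suppose that $T_r=n$ and that exactly $j$ of the $A$-blocks start in $[1,n]$. At least $j-1$ of the $A$-blocks lie inside $[1,n]$, and at most $j+1$ meet it, so $|j-r/z|\le1$. Also $|n-jd|<d+v$ by (2.6). For $0\le\theta\le1$ it follows that

$$|n-rd/z|<2d+v\le5a.$$

For a given $n$, this confines $\theta$ to an interval of length $10az/(rv)$, which proves (a).

(b) If $z=1$, then $W=1^g0$ with $k\le g<2k$. In particular $a<3v$, since $k<L\le v$. For a given $A$-block, let $S_j$ be the distance from its start back to the start of the $j$-th preceding $A$-block.

Since $r\ge2$, the event $T_r=n$ requires $n$ to be the $k$-th success in some copy of $W$. The $j$-th preceding copy then has its last success at time $n-S_j+g-k$. It contributes a run to $[1,n]$ exactly when this time is at least $k$. Put $n'=n+g-2k$, so that $n-v\le n'<n$. Then, for any arrangement $Q$,

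(2.7) $\quad Q(T_r=n)$ is the rate of those $A$-blocks for which $S_s\le n'<S_r$.

Part (b) follows from (2.6) and (2.7).

(c) Let $\Pi_j$ be the invariant measure on the periodic concatenation with period $A^sV^j$, normalized to have $A$-rate $s$ and $V$-rate $j$. Define

$$B_I=\frac1{\ln2}\int_0^{8s(2^I-1)}\Pi_{\lfloor t\rfloor}\,\frac{dt}{t+8s}.$$

Its $A$-rate is $sI$, and its $V$-rate is at most $8s2^I/\ln2\le12s2^I$.

Let $z=1$. Under $\Pi_j$, every $A$-block has $S_s=sa+jv$. For $s-1$ of the $A$-blocks in a period, $S_r-S_s=a$. For the remaining one, $S_r-S_s=a+jv$. Put $y=1+(n'-sa)/v$. By (2.7) and $a<3v$,

$$\Pi_{\lfloor t\rfloor}(T_r=n)\le(s-1)\,\mathbf 1\{y-4<t<y\}+\mathbf 1\{(y-4)/2<t<y\}.$$

So $B_I(T_r=n)=0$ if $y\le0$. If $y>0$, put $u=4/(y+8s)<1/(2s)$. Integration gives

$$(\ln2)\,B_I(T_r=n)\le(s-1)\ln\frac{y+8s}{y+8s-4}+\ln\frac{2(y+8s)}{y+16s-4}=\ln2-\ln\big[(1-u)^{s-1}(1+(2s-1)u)\big].$$

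By Bernoulli's inequality, the expression in square brackets is at least

$$1+su-(s-1)(2s-1)u^2\ge1.$$

Hence $B_I(T_r=n)\le1$.

Finally, (2.7) shows that $B_I(T_r=n)>0$ requires

$$n\le v+ra+16s2^Iv\le23s2^Iv.\qquad\square$$

**Proof of Theorem 2.2:** All constants in this proof depend only on $p_0$. Put

$$J=\log_2\kappa=\log_2(\mu/L)+\log_2q.$$

We may assume that $J$ exceeds any prescribed constant. Otherwise the asserted bound is negative for a suitable $C$, and $\beta$ itself satisfies it.

Let $w=v/Ev$. Call $(V,W)$ *good* if $z=1$ and $w\le J/50$, and *bad* otherwise. We first show that bad pairs matter little.

Let $\nu$ be the number of long syllables in $W$. Then $\Pr(\nu>i)=\delta^i$, where

$$\delta=1-(1-p^k)^L\le Lp^k\le2^{-J}\le1/2.$$

Let $Y_1,Y_2,\ldots$ be independent of each other and of $\nu$, with $\Pr(Y_i=j)=qp^{j-1}$ for $j\ge1$. A long syllable has length distributed as $k+Y_1$, and the length of a short one is stochastically smaller than $Y_1$. Also, $W$ has at most $\nu L$ syllables. Hence $\zeta$, $w$ and $a/v$ are stochastically dominated, respectively, by

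$$\sum_{i\le\nu}Y_i,\qquad\frac1L\sum_{i\le L}Y_i,\qquad1+\nu+\frac1L\sum_{i\le\nu L}Y_i.$$

By Minkowski's inequality, each fixed moment of these three variables is bounded by a constant.

Now $\Pr(z\ne1)\le\delta+p^k\le2^{1-J}$, and Markov's inequality gives $\Pr(w>J/50)=O(J^{-4})$. So a pair is bad with probability $O(J^{-4})$. By the Cauchy–Schwarz inequality there is a constant $C_1>0$ such that

(2.8) $\quad E[\,w+10\zeta^2a/v\,;\ \text{bad}\,]\le C_1/J^2$.

Assume that $J\ge26+16C_1$, and set

$$h=\frac1{sJ},\qquad\eta=\frac{4C_1}J\le1,\qquad d=s\Lambda(J-12-8C_1),\qquad d'=\frac{rd-\Lambda}s.$$

Then $\Lambda\le d\le d'\le2d$. For a good pair we have $v\le J\Lambda/(50\kappa)\le\Lambda/50$, and so $a<3v<d$. Define

$$Q=\begin{cases}h\,(B_I+wR_d+\eta wR_{d'}),\quad I=J-(1+\eta)w/s,&\text{if }(V,W)\text{ is good},\\[4pt]\displaystyle\int_0^1R_{a+\theta v}\,d\theta,&\text{if }(V,W)\text{ is bad}.\end{cases}$$

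Here $0\le I\le J$, and in both cases the $A$-rate is 1. For a bad pair the $V$-rate is $1/2\le\kappa$. For a good pair it is at most

$$h\left(12s\kappa+\frac{(1+2\eta)d}{Ev}\right)=\frac\kappa J\left[12+\Big(1+\frac{8C_1}J\Big)(J-12-8C_1)\right]\le\kappa.$$

By Lemma 2.3, there is $P\in\mathcal S_L$ for which $P(T_r=n)$ is proportional to $\psi(n)=E\,Q(T_r=n)$. We compare the values of $\psi$ up to $rd-2\Lambda$ with one later value.

Let $n\le rd-2\Lambda$. By Lemma 2.4(a) and (2.8), bad pairs contribute at most $C_1/(rJ^2)\le h\eta/4$ to $\psi(n)$. For good pairs, $R_{d'}(T_r=n)=0$, because $n\le sd'-v$. Furthermore, every good pair satisfies

$$23s2^Iv<sJ\Lambda/2\le sd-v.$$

Thus only $B_I$ contributes if $n\le sJ\Lambda/2$, and only $R_d$ contributes if $n>sJ\Lambda/2$. Since $Ew=1$, in either case the good pairs contribute at most $h$. Therefore

(2.9) $\quad\psi(n)\le h(1+\eta/4)$ for all $n\le rd-2\Lambda$.

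On the other hand, $\Lambda\ge\kappa L\ge2$, so there is an integer $n_0$ with

$$rd-\Lambda+\Lambda/25\le n_0\le rd-\Lambda/50.$$

For every good pair, Lemma 2.4(b) gives $R_d(T_r=n_0)=R_{d'}(T_r=n_0)=1$. By (2.8),

(2.10) $\quad\psi(n_0)\ge h(1+\eta)E[w;\text{ good}]\ge h(1+\eta)(1-\eta/4)\ge h(1+\eta/2)$.

By (2.9), (2.10) and Lemma 2.2(b), $\mathcal S_L$ contains a positive chain all of whose modes exceed

$$rd-2\Lambda\ge rs(\mu-k)(J-13-8C_1)\ge rs\mu(J-14-8C_1).$$

The last step uses $kJ\le L\kappa\le\mu$. Since $J\ge\log_2(\mu/L)+\log_2(1-p_0)$, the theorem follows. □

**Proof of Corollary 2.2:** Here $k=1$ and $\mu=1/p$. The lower bound is Theorem 2.2 with $L=2$ and $p_0=1/2$.

For the upper bound, every success is marked, so Lemma 2.1 applies with $\ell=1$ and $\varphi=p$. We have $n_1\le(1+p)r/p$ and $J\le\log_2(1/p)+3$. Hence every mode is at most

$$rsp^{-1}(1+p)[\log_2(1/p)+4]\le rsp^{-1}[\log_2(1/p)+7].\qquad\square$$

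**Proof of Theorem 2.3:** In this proof $c$ and $C$ denote positive constants which depend only on $k$, $p$ and $x$, and which may change from line to line.

Under $\beta$, the variable $T_1$ takes both values $k$ and $k+1$ and has a finite exponential moment. Gnedenko's local limit theorem and Richter's extension of it [10; 7, Chapters 4 and 7] therefore apply. As $j\to\infty$, they give

(2.11) $\quad\displaystyle\max_n\beta(T_j=n)\sim\frac1{\sigma\sqrt{2\pi j}},\qquad\beta(T_j=n)\sim\frac{e^{-u^2/2}}{\sigma\sqrt{2\pi j}},\qquad u=\frac{n-j\mu}{\sigma\sqrt j}$,

the second relation holding uniformly for $0\le u\le j^{1/7}$.

Chernoff's bound gives $\beta(|T_j-j\mu|\ge y)\le2\exp(-c\min\{y^2/j,\,y\})$. Since $N_n\ge j$ if and only if $T_j\le n$, it follows that

(2.12) $\quad\beta(|N_n-n/\mu|\ge y)\le Ce^{-cy^2/t}$ for $1\le n\le t$ and $0\le y\le t$.

Appending the word $01^k$ to the first $n$ trials shows that

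(2.13) $\quad qp^k\,\beta(N_n=j)\le\beta(T_{j+1}=n+k+1)$.

Use (2.11) and (2.13) for $j\ge n/(2\mu)$, and (2.12) for smaller $j$. This gives

(2.14) $\quad\max_j\beta(N_n=j)\le C/\sqrt n$.

Finally, for adjacent intervals $I$ and $I'$,

(2.15) $\quad0\le N(I\cup I')-N(I)-N(I')\le1$.

(a) The classes $\mathcal S_L$ decrease with $L$, so we may take $L=\lceil r\mu+x\sigma\sqrt{r\ln r}\,\rceil$. Let $P\in\mathcal S_L$. For $n\le L$ we have $P(T_r=n)=\beta(T_r=n)$. By (1.1) all modes under $\beta$ lie in this range, and by (2.11) their probability is at least $c/\sqrt r$. It is therefore enough to show that

$$P(T_r=n)=o(r^{-1/2}),$$

uniformly in $n>L$ and in $P$.

Put $\ell=\lceil\sqrt r\ln r\rceil$ and $y=\sqrt\ell\,\ln r$. For large $r$ we have $\ell\le L$ and $y\le\ell/(2\mu)$. Given $n>L$, let

$$t=\min\{n-L,\ell\},\qquad N'=N([L+1,L+t]).$$

Each of $N_L$ and $N'$ has the same distribution under $P$ as under $\beta$. We use nothing about their joint distribution. By (2.12), the event $|N'-t/\mu|\ge y$ has probability at most $Ce^{-c\ln^2r}$, and we discard it.

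Suppose that $n-L\ge\ell$. By (2.15), $T_r=n$ then implies

$$N_L\le r-N'\le L/\mu-\ell/(2\mu).$$

By (2.12), this has probability at most $Ce^{-c\ell^2/L}\le Ce^{-c\ln^2r}$.

Suppose instead that $n-L<\ell$. Then $T_r=n$ implies $N_L+N'\in\{r-1,r\}$ and $N_L<r$. So $N_L$ lies in a fixed set of at most $2y+2$ integers $j$, each satisfying $r-\ell\le j+1\le r$. For these $j$,

$$x\sqrt{\ln r}\le\frac{L+k+1-(j+1)\mu}{\sigma\sqrt{j+1}}\le C\ln r.$$

By (2.11) and (2.13), $\beta(N_L=j)\le Cr^{-1/2-x^2/2}$. The total is at most

$$C\,r^{1/4}(\ln r)^{3/2}\,r^{-1/2-x^2/2},$$

which is $o(r^{-1/2})$ because $x^2>1/2$. This proves (a).

(b) We may take $L=\lfloor r\mu+x\sigma\sqrt{r\ln r}\rfloor$, which exceeds $r\mu$ for large $r$. Put $\ell=\lceil\sqrt r\,\rceil$ and $n_0=L+\ell$.

Let $\pi$ be the stationary law obtained by repeating $n_0$ independent trials periodically. Regard one period as a circle. Let $Z$ be the sum of $\lfloor g/k\rfloor$ over the lengths $g$ of its maximal stretches of successes, with $Z=\lfloor n_0/k\rfloor$ if there is no failure. Since $Z$ is shift-invariant, so is the measure

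$$\pi'=\pi(\,\cdot\,\cap\{Z=r\}).$$

Cutting the circle in two places gives $Z-N_L-N([L+1,n_0])\in\{0,1,2\}$. Under $\pi$, the trials in $[L+1,n_0]$ are independent of those in $[1,L]$. So (2.14) yields a constant $C_2$ such that

$$\pi'(\omega)\le C_2\,\ell^{-1/2}\beta(\omega)\qquad\text{for every word }\omega\text{ of length }L.$$

Let $\lambda=\sqrt\ell/(2C_2)$. On words of length $L$, the measure $\beta-\lambda\pi'$ satisfies the hypotheses of Lemma 2.2(a). It is thus the marginal of a non-negative shift-invariant measure $\rho$, and $P=\lambda\pi'+\rho$ belongs to $\mathcal S_L$.

Under $\pi$, the conditions $\xi_1=0$ and $T_r=n_0$ imply $Z=r$. Hence, by (2.11),

$$P(T_r=n_0)\ge\lambda q\,\beta(T_r=n_0-1)=r^{-1/4-x^2/2+o(1)}.$$

For $n\le L$, on the other hand, $P(T_r=n)=\beta(T_r=n)\le Cr^{-1/2}$. Since $x^2<1/2$, the value at $n_0$ is the larger one for large $r$.

By Lemma 2.2(b), $\mathcal S_L$ contains a positive chain all of whose modes exceed $L$. Since $L>r\mu>k+(r-1)\mu$, this proves (b). □

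**Remark 2.1:** The orders of the chains in Theorems 2.2 and 2.3(b) depend on the parameters, and no lower bound is claimed for chains of a fixed order. The asymptotic behaviour of $M_L$ in the intermediate range $p^{-k}<L<r\mu$ is not determined here. □

## References

[1] D. L. Antzoulakos, On waiting time problems associated with runs in Markov dependent trials, *Ann. Inst. Statist. Math.* 51 (1999), 323–330.

[2] N. Balakrishnan and M. V. Koutras, *Runs and Scans with Applications*, Wiley, New York, 2002.

[3] J.-R. Chazottes, J.-M. Gambaudo, M. Hochman and E. Ugalde, On the finite-dimensional marginals of shift-invariant measures, arXiv:1011.2442 (2010).

[4] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed., Wiley, New York, 1968.

[5] C. Georghiou, A. N. Philippou and Z. M. Psillakis, A note on the modes of the negative binomial distribution of order *k*, type I, arXiv:1702.02183 (2017).

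[6] C. Georghiou, A. N. Philippou and A. Saghafi, On the modes of the Poisson distribution of order *k*, *Fibonacci Quart.* 51 (2013), 44–48.

[7] I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, Groningen, 1971.

[8] M. Kupsa and Y. Lacroix, Asymptotics for hitting times, *Ann. Probab.* 33 (2005), 610–619.

[9] S. R. Mane, Asymptotic results for the Poisson distribution of order *k*, arXiv:2309.05190 (2023).

[10] W. Richter, Local limit theorems for large deviations, *Theory Probab. Appl.* 2 (1957), 206–220.

[11] S. Sadov, Lower bound for cyclic sums of Diananda type, arXiv:1509.01578 (2015).

[12] J. Shao and S. Fu, On the modes of the negative binomial distribution of order *k*, *J. Appl. Stat.* 43 (2016).
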